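\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\algname}[1]{\textsf{#1}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\word}{word}

\title{\textbf{The Cost of Sharing the Joint Strategy\\ in Multiplayer Federated Learning:\\ Tight Bit Complexity for Many Players in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multiplayer Federated Learning (MpFL), the server repeatedly delivers a $D$-dimensional joint update to each of $n$ players. Compression shortens these messages, but the known guarantees lose the saving in additional rounds. We show that with many players this cost is unavoidable. We use the assumptions of \cite{yoon,balani}: each objective is convex and smooth in its player's strategy, and the joint gradient operator is quasi-strongly monotone and star-cocoercive with condition number $\kappa$. Let $K=\kappa\log_2(1/\varepsilon)$, with $\kappa$ and $1/\varepsilon$ above absolute constants. If $n\ge K$ and each strategy has dimension $d\ge Cn^2K^3$, then finding the equilibrium to relative accuracy $\varepsilon$ takes $\Theta(nD\kappa\log(1/\varepsilon))$ bits over point-to-point links. Quantized increment sharing attains this bound. The lower bound holds for every randomized protocol, even when players know their entire objectives and have unlimited computation, memory and rounds. For fewer players we prove a weaker bound. The hard games are infinitely differentiable, but we do not claim that they are monotone.
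\end{abstract}

\section{Introduction}

Multiplayer Federated Learning (MpFL) \cite{yoon} treats the clients of a federated system as players of a game. Each player has a private objective and controls its own strategy, and a server helps the players reach an equilibrium. Since every objective depends on all strategies, \algname{PEARL-SGD} sends the whole joint strategy to every player at each synchronization. With $n$ players of dimension $d$, one round moves $n^2d$ numbers. The authors of \cite{yoon} identify this overhead as the reason MpFL suits systems with few participants, and suggest compression as a remedy.

Balani, Yoon and Loizou \cite{balani} made compression compatible with exact convergence by transmitting strategy increments. With deterministic gradients and compression variance $\omega$, their method \algname{C-PEARL-SGD} needs $O((1+\omega)\kappa\log(1/\varepsilon))$ rounds. Random sparsification shortens each message by the same factor $1+\omega$, so the guarantee on total traffic remains
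\[
 nD\,\kappa\log(1/\varepsilon),\qquad D=nd .
\]
There is reason to hope for much less. A player needs only its own $d$-dimensional gradient. It also knows its objective everywhere, so it could summarize that objective for the server or anticipate later iterates. One might expect that each player has to learn the joint strategy only a few times, for a total of about $(n+\kappa)D$ bits.

Lower bounds for gradient oracles or span methods cannot exclude such protocols. The known bounds for unrestricted protocols in distributed optimization do not capture the iteration count: Alistarh and Korhonen \cite{ak} obtain the product of the number of machines, the dimension and a logarithm, and leave the dependence on $\kappa$ open. In this work, we prove that all four factors multiply in MpFL.

\subsection{Main contributions}

Write $K=\kappa\log_2(1/\varepsilon)$. The results below concern the class of games analyzed in \cite{yoon,balani}, for $\kappa$ above an absolute constant and $\varepsilon\le1/9$.

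\smallskip\noindent $\diamond$ \textbf{A lower bound for unrestricted protocols.}
If $n\ge K$ and $d\ge Cn^2K^3$, every randomized protocol over point-to-point links exchanges $\Omega(nDK)$ bits (Corollary~\ref{cor:tight}). The server alone must send this many, unless the players upload $\Omega(D^2/K)$ bits.

\smallskip\noindent $\diamond$ \textbf{Optimality of increment sharing.}
Increment sharing with one local step and stochastic rounding uses $O(nDK)$ bits (Proposition~\ref{prop:upper}). In the regime above, no combination of local training, compression, error feedback and partial participation improves its worst-case cost by more than a constant factor.

\smallskip\noindent $\diamond$ \textbf{Fewer players.}
For $16\le n\le\kappa$ and polynomially large $d$, we prove the bound $\Omega(nD\sqrt{n\kappa})$ (Corollary~\ref{cor:few}). It does not match the upper bound when $n\ll\kappa$.

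\smallskip
Our hard games are nonlinear and have exponentially long descriptions. They use the fact that the assumptions constrain the gradient operator only relative to the equilibrium. We do not settle the complexity of the smaller classes of monotone or quadratic games.

\section{Multiplayer Federated Learning and Communication Protocols}

This section fixes the problem class and the communication model, and gives the upper bound.

\medskip\noindent\textbf{Multiplayer games.}
Player $i\in[n]$ chooses $x^i\in\R^d$ to minimize $f_i(x^i;x^{-i})$. The joint strategy is $\vx=(x^1,\dots,x^n)\in\R^D$, and $F(\vx)=(\nabla_{x^i}f_i(x^i;x^{-i}))_{i\in[n]}$ is the joint gradient operator. We seek an equilibrium $\vx_\star$, at which $F(\vx_\star)=0$.

\medskip\noindent\textbf{Protocols.}
We use the coordinator model, as in \cite{ak}. Player $i$ knows the whole function $f_i$, and all parties share a random string. In each exchange, the server selects a player and sends it a nonempty bit string. The player replies with a nonempty string determined by its input, the random string and the messages it has received. The server eventually outputs a point. All these choices are arbitrary measurable functions.

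The \emph{downlink} and \emph{uplink} costs are the worst-case total numbers of bits sent by the server and by the players. A message delivered to $n$ players is counted $n$ times. We take protocols to be defined, and to respect their costs, on all inputs. Aborting long runs enforces this at the price of a constant factor.

\subsection{Assumptions}

\begin{assumption}[Convexity (CVX) and smoothness (SM)]\label{as:own}
For all $i$ and $x^{-i}$, the function $f_i(\cdot;x^{-i})$ is convex and has an $\ell$-Lipschitz gradient.
\end{assumption}

\begin{assumption}[Quasi-strong monotonicity (QSM) and star-cocoercivity (SCO)]\label{as:joint}
For all $\vx\in\R^D$,
\[
\ip{F(\vx)}{\vx-\vx_\star}\ge\mu\|\vx-\vx_\star\|^2,
\qquad
\ip{F(\vx)}{\vx-\vx_\star}\ge\tfrac1\ell\|F(\vx)\|^2 .
\]
\end{assumption}

The constants $\mu,\ell$ are public and $\kappa=\ell/\mu$. Let $\mathcal G(n,d,\kappa)$ be the class of games that satisfy both assumptions and have $\|\vx_\star\|\le1$. A protocol is \emph{$\varepsilon$-accurate} if, on every game in the class, its output is within distance $\varepsilon$ of $\vx_\star$ with probability at least $2/3$.

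\subsection{Increment sharing with a constant number of bits per coordinate}

Algorithm~\ref{alg} is the increment-sharing scheme of \cite{balani} with one deterministic local step. Its compressor is stochastic rounding \cite{qsgd} on a shrinking grid, so no real numbers are transmitted. The analysis is standard, and we include it to count bits exactly.

\begin{algorithm}[h]
\caption{Quantized increment sharing}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} number of rounds $R$; \ $\vx_0=0$; \ $\rho_p=(1-\frac1{4\kappa})^p$; \ $\Delta_p=\sqrt{\rho_p/(\kappa D)}$
\For{$p=0,\dots,R-1$}
\State Player $i$ computes $u_p^i=-\frac1\ell\nabla_{x^i}f_i(x_p^i;x_p^{-i})$
\State Player $i$ rounds each entry, without bias, to a neighboring point of $\Delta_p\mathbb Z$, obtaining $q_p^i$
\State The server collects $\mathbf q_p=(q_p^1,\dots,q_p^n)$ and sends it to every player
\State All parties set $\vx_{p+1}=\vx_p+\mathbf q_p$
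\EndFor
\State \textbf{Output:} $\vx_R$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For all $n,d,\kappa$ and $\varepsilon\le1/2$, there is an $\varepsilon$-accurate protocol with uplink cost $O(DK)$ and downlink cost $O(nDK)$.
\end{proposition}

\begin{proof}
Let $E_p=\E\|\vx_p-\vx_\star\|^2/\rho_p$. Rounding has total variance at most $D\Delta_p^2/4$, so (QSM) and (SCO) give
\[
\Big(1-\frac1{4\kappa}\Big)E_{p+1}+\frac{\E\|\mathbf u_p\|^2}{2\rho_p}\le\Big(1-\frac1{2\kappa}\Big)E_p+\frac1{4\kappa}.
\]
By induction $E_p\le1$, and summing gives $\sum_{p<R}\E\|\mathbf u_p\|^2/\Delta_p^2\le D(2\kappa+R/2)$. An integer $j$ can be encoded in $|j|+2\le j^2+2$ bits, so the expected uplink is $O(D(\kappa+R))$. Take $R=\lceil4\kappa\ln(6/\varepsilon^2)\rceil$ and abort when the uplink exceeds six times this bound. By Markov's inequality, aborting and missing the accuracy each have probability at most $1/6$.
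\end{proof}

\section{Hard Games for MpFL}\label{sec:construction}

Our game has $k$ stages. One group of players, the \emph{hub}, owns a long vector $y$ and knows many candidate \emph{keys} for each stage. The other players are \emph{readers}. For each stage, a reader holds a \emph{lock}, which releases a label when $y$ contains the correct key. The labels are secret shares of the index of the next key.

Three features make the game expensive. A constant fraction of the readers must open their locks before anything is learned about the next index. A lock tests a dense random projection of $y$, so its key can be conveyed only with $\Omega(D)$ bits. Finally, each lock ignores the keys of all other stages. All stages can therefore reuse the same coordinates of $y$.

\subsection{Keys, shares and locks}

Fix $n\ge16$, an integer $k\ge1$ and a real $T\ge2$. Let $\nu=4\lfloor n/16\rfloor$ be the number of readers, and let $B$ be a prime between $100\nu^2k^2$ and $200\nu^2k^2$. Put
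\[
m=\nu d-B,\quad r=\Big\lfloor\frac m{1000k}\Big\rfloor,\quad M=2^{20},\quad
\alpha=2^{-6r},\quad \eta=2^{-r},\quad a_t=(1-1/T)^{(t-1)/2}.
\]
We assume $d\ge Cn^2k^3$ for a large absolute constant $C$. Then $d\ge kB$, $m\ge D/16$, $r\ge30B$ and $\sqrt m\le2^r$. Random choices below are independent unless stated otherwise.

\medskip\noindent\textbf{Keys.}
Let $V=(v_{t,b})_{t\in[k],\,b\in\mathbb F_B}$ be a uniformly random orthonormal family in $\R^m$. Write $V_t$ for the span of the stage-$t$ keys and $V_{-t}$ for the span of all other keys. Draw $b_1,\dots,b_{k+1}$ uniformly from $\mathbb F_B$. The \emph{true key} of stage $t$ is $v_t^\star=v_{t,b_t}$. The hub's data are $V$ and $b_1$.

\medskip\noindent\textbf{Shares.}
For $t\in[k]$, draw a uniform polynomial over $\mathbb F_B$ of degree at most $\nu/2$ whose value at $0$ is $b_{t+1}$. Let $\lambda_{i,t}$ be its value at $i\in[\nu]$. Any $\nu/2$ of these shares are jointly independent of $b_{t+1}$. The share vectors of distinct polynomials differ in at least $\nu/2$ positions.

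\medskip\noindent\textbf{Locks.}
A \emph{word} is an element of $\mathbb Z_M^r$. Distances between words and real vectors are Euclidean distances modulo $M$. For $G\in\R^{r\times m}$, let $\word(G,v)$ be $Gv$ rounded to the nearest integer vector and reduced modulo $M$.

A lock of stage $t$ is a pair $(G,\phi)$, where $\phi:\mathbb Z_M^r\to\mathbb F_B\cup\{\bot\}$ is a table. A word $w$ is \emph{marked} if $\phi(w)\ne\bot$. We use two distributions.
\begin{itemize}
\item Under the \emph{blank} law $\sP^0$, the matrix $G$ is a matrix of independent $\mathcal N(0,M^2)$ entries multiplied on the right by the projection onto $V_{-t}^\perp$. The values of $\phi$ are independent, and each label in $\mathbb F_B$ has probability $\alpha$.
\item Under the \emph{planted} law $\sP^{v,\lambda}$, we draw a blank lock and overwrite $\phi(\word(G,v))$ with $\lambda$.
\end{itemize}
The density of $\sP^{v,\lambda}$ with respect to $\sP^0$ is
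\begin{equation}\label{eq:density}
\alpha^{-1}\mathbf 1\{\phi(\word(G,v))=\lambda\}.
\end{equation}
The data of reader $i$ are the locks $X_{i,t}=(G_{i,t},\phi_{i,t})\sim\sP^{v_t^\star,\lambda_{i,t}}$ for $t\in[k]$. The reader is not told which word was planted.

\subsection{The operator}

The hub owns $(y,o)\in\R^m\times\R^B$. Reader $i$ owns $z^i\in\R^d$, which consists of blocks $z_1^i,\dots,z_k^i\in\R^B$ and padding. Let $e_b$ be the standard basis of $\R^B$, with $e_\bot=0$. The intended solution $\vx_\star$ has zero padding and
\begin{equation}\label{eq:solution}
y_\star=\sum_{t\le k}a_tv_{t,b_t},\qquad
o_\star=\sqrt T\,a_{k+1}e_{b_{k+1}},\qquad
z^i_{\star,t}=\frac{a_t}{\sqrt\nu}\,e_{\lambda_{i,t}} .
\end{equation}
Set $\theta=1/(6M)$, $\gamma=\theta^2/(8T)$ and $\Gamma=9M^2(1+m/(\nu r))$. At a point $\vx=(y,o,z)$ we define the following quantities, breaking ties by a fixed rule.
\begin{enumerate}
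\item Replace each $z_t^i$ by the position of its largest entry. Choose a polynomial of degree at most $\nu/2$ that agrees with as many of these $\nu$ symbols as possible, and let $\hat b_{t+1}$ be its value at $0$. Set $\hat b_1=b_1$.
\item Let $\hat\lambda_{i,t}$ be the label of a marked word of $\phi_{i,t}$ within distance $2\sqrt r$ of $G_{i,t}y/a_t$, or $\bot$ if there is none.
\item Let $\hat\vx$ be given by \eqref{eq:solution} with $\hat b,\hat\lambda$ in place of $b,\lambda$.
\item Write $y=\sum_ta_t\bar y_t+\xi$, where the sum is the projection of $y$ onto the convex set $\{\sum_ta_tu_t:u_t\in V_t,\ \|u_t\|\le2\}$.
\item Let $h=a_t(\bar y_t-v_{t,\hat b_t})$ for the first $t$ with $\|\bar y_t-v_{t,\hat b_t}\|>\theta$. If there is none, $h=0$.
\item For each $i$, take the first $t$ with $\hat\lambda_{i,t}\ne\bot$ and $\|z_t^i-\hat z_t^i\|^2\ge a_t^2/(2\nu)$. Let $g^i$ equal $z_t^i-\hat z_t^i$ in block $t$ and zero elsewhere. If there is no such $t$, $g^i=0$.
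\end{enumerate}
The operator is
\begin{equation}\label{eq:operator}
\Phi(\vx)=\big(43\Gamma\xi+h,\ 0,\ 34g\big)+\gamma(\vx-\hat\vx).
\end{equation}
The hub's block of $\Phi$ is determined by $\vx$ and the hub's data. The block of reader $i$ is determined by $\vx$ and that reader's locks.

\subsection{From the operator to a game}

Let $\widetilde\Phi$ be the convolution of $\Phi$ with a smooth symmetric probability density of small support. Split the hub's variable into $\nu$ blocks of dimension $d$, so that $\vx$ has $2\nu$ blocks. Take two copies $\vx,\vx'$ and give each block of each copy to one player. The owner of $x^j$ minimizes
\begin{equation}\label{eq:objective}
\ell_1\|x^j-x'^j\|^2+\ip{\widetilde\Phi^j(\vx')}{x^j},
\end{equation}
and its \emph{twin}, the owner of $x'^j$, minimizes the same expression with the copies exchanged. Each of the remaining $n-4\nu$ players minimizes $\ell_1$ times the squared norm of its strategy. The density and the constant $\ell_1$ depend only on $n,d,k,T$, and are specified in Appendix~\ref{app:valid}. All objectives are infinitely differentiable.

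\section{Communication Guarantees}\label{sec:guarantees}

We state two properties of the construction and then the main theorem. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Properties of the hard games}

\begin{lemma}\label{lem:valid}
With probability at least $0.99$, the game of Section~\ref{sec:construction} satisfies Assumptions~\ref{as:own} and~\ref{as:joint} with equilibrium $(\vx_\star,\vx_\star,0)$. The constants are deterministic and satisfy $\ell/\mu=O(T(1+k/n))$.
\end{lemma}

The second property says that a limited amount of information about a lock is useless for almost every key. Let $N=\lfloor m/16\rfloor$. A set $A$ of stage-$t$ locks is \emph{large} if $\sP^0(A)\ge2^{-2Nr}$. A unit vector $v\in V_{-t}^\perp$ is \emph{visible from $A$} if $A$ is large and
\[
|\sP^{v,\lambda}(A)-\sP^0(A)|>\eta\,\sP^0(A)\qquad\text{for some }\lambda\in\mathbb F_B .
\]

\begin{lemma}\label{lem:lock}
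Let $A$ be a measurable set of stage-$t$ locks, and let $H\subseteq V_{-t}^\perp$ be a subspace of dimension at least $m/2$. A uniform unit vector in $H$ is visible from $A$ with probability at most $B\,2^{20r-m/8}$.
\end{lemma}

The exponent is proportional to $m$, although the lock reads only $r$ numbers from its key. This is why each reader must download $\Omega(D)$ bits to open one lock.

\subsection{Lower bounds for MpFL}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $C\ge1$ with the following property. Let $n\ge16$, let $k\ge1$ be an integer, let $T\ge2$, and suppose that
\[
\kappa\ge CT(1+k/n),\qquad \varepsilon\le\tfrac13\,2^{-k/T},\qquad d\ge Cn^2k^3 .
\]
Then every $\varepsilon$-accurate protocol for $\mathcal G(n,d,\kappa)$ has downlink cost at least $c\,nDk$ or uplink cost at least $c\,D^2/k$. In particular, its total cost is at least $c\,nDk$.
\end{theorem}

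\begin{corollary}\label{cor:tight}
Let $\kappa\ge16C^2$ and $\varepsilon\le1/9$. If $n\ge K$ and $d\ge Cn^2K^3$, the smallest total cost of an $\varepsilon$-accurate protocol for $\mathcal G(n,d,\kappa)$ is
\[
\Theta\big(nD\,\kappa\log(1/\varepsilon)\big).
\]
Moreover, every such protocol with uplink cost below $cD^2/K$ has downlink cost $\Omega(nDK)$.
\end{corollary}

\begin{proof}
Take $T=\kappa/(2C)$ and $k=\lfloor\frac T2\log_2(1/\varepsilon)\rfloor$. Then $K/(8C)\le k\le K\le n$ and $2^{-k/T}\ge\sqrt\varepsilon\ge3\varepsilon$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}.
\end{proof}

The required dimension is polynomial in $n$. The corollary therefore also excludes a cost of $(n+\kappa)D$ times any power of $\log(D\kappa/\varepsilon)$.

\begin{corollary}\label{cor:few}
Let $\kappa\ge16C^2$ and $\varepsilon\le1/9$. If $16\le n\le\kappa$ and $d\ge Cn^2(n\kappa)^{3/2}$, every $\varepsilon$-accurate protocol for $\mathcal G(n,d,\kappa)$ has total cost $\Omega(nD\sqrt{n\kappa})$.
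\end{corollary}

\begin{proof}
Take $k=T=\lfloor\sqrt{n\kappa}/(2C)\rfloor$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We determined the bit complexity of MpFL under its standard assumptions, up to a constant factor, for $n\ge\kappa\log_2(1/\varepsilon)$ players in polynomially large dimension. Increment sharing is optimal there among all protocols. Larger worst-case savings require more structure in the game or a physical broadcast channel. Two questions remain open: whether the same bound holds for fewer players, and whether it holds for monotone games.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work and the origins of our tools. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:guarantees}.

\section{Related Works}\label{app:related}

\paragraph{Lower bounds for restricted methods.}
Luo, Rodomanov and Stich \cite{lrs} prove optimal round bounds for gradient-span methods on saddle problems whose variables are divided between agents. Lower bounds that account for compression \cite{hhy,btg,tyurin} restrict the local computations or the compressors. The bounds of \cite{dem} allow arbitrary randomized algorithms but count matrix-vector queries. None of these covers players who may send arbitrary functions of their objectives.

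\paragraph{Lower bounds for unrestricted protocols.}
Tsitsiklis and Luo \cite{tl} initiated the study of bit complexity in convex minimization. The closest result to ours in model and form is its extension to many machines in \cite{ak}, which does not grow with $\kappa$. The works \cite{vww,ghadiri} treat linear systems, regression and linear programming, with lower bounds in terms of dimension and precision. For general games, strong communication lower bounds are known \cite{hm,br}, but they concern classes without a stability condition such as (QSM).

\paragraph{Tools.}
The stages form a pointer-chasing problem, and our induction over phases is modeled on \cite{nw}. We use Shamir's secret sharing \cite{shamir} with its error-correcting property \cite{ms}. Hiding a true entry among decoys is the idea behind fuzzy vaults \cite{js}, and periodic quantization of random projections appears in \cite{bouf}. Lemma~\ref{lem:lock} draws many nearly independent directions from a large set of keys, as do proofs of the Gap-Hamming lower bound \cite{cr,sherstov}. Responding only to the first violated constraint is a classical device in oracle lower bounds \cite{ny}.

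\section{Missing Proofs from Section~\ref{sec:guarantees}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

\paragraph{A good event.}
Consider the following properties.
\begin{itemize}
\item[(E1)] For every choice of stages $t(1),\dots,t(\nu)$, the matrix obtained by stacking the $G_{i,t(i)}$ has norm at most $3M\sqrt{\nu r+m}$.
\item[(E2)] $\|G_{i,t}u\|\le3M\sqrt r\,\|u\|$ for all $i,t$ and $u\in V_t$.
\item[(E3)] For all $i,t$ and $u\in V_t$ with $\|u\|\le2$, no marked word of $\phi_{i,t}$ other than the planted one is within distance $3\sqrt r$ of $G_{i,t}u$.
\end{itemize}
A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$ \cite{ds}. Hence (E1) and (E2) fail with probability at most $k^\nu e^{-\nu r/2}+\nu ke^{-r/2}$.

For (E3), take a $1/(3M)$-net of the ball of radius $2$ in $V_t$, of size at most $(1+12M)^B\le2^{24B}$. By (E2), it suffices that before planting no word within $4\sqrt r$ of the image of a net point is marked. Comparing volumes, at most $(4.5\sqrt{2\pi e})^r\le2^{5r}$ words lie this close to a given point. The failure probability is thus at most $\nu k\,2^{24B}2^{5r}B\alpha\le\nu kB\,2^{-6B}$. All three properties hold with probability at least $0.99$, and we assume them from now on.

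\paragraph{Reading the locks.}
Fix $\vx$, and put $\chi_i=\max_t\|G_{i,t}\xi\|^2/r$ and $\chi=\frac1\nu\sum_i\chi_i$. By (E1),
\begin{equation}\label{eq:chi}
\chi\le\Gamma\|\xi\|^2 .
\end{equation}
Call $(i,t)$ \emph{clean} if $\chi_i\le a_t^2$. Since $G_{i,t}$ vanishes on $V_{-t}$, for a clean pair the vector $G_{i,t}y/a_t$ is within $\sqrt r$ of $G_{i,t}\bar y_t$. This has two consequences.
\begin{itemize}
\item[(a)] If $(i,t)$ is clean, then $\hat\lambda_{i,t}\in\{\lambda_{i,t},\bot\}$, by (E3).
\item[(b)] If also $\|\bar y_t-v_t^\star\|\le\theta$, then $\hat\lambda_{i,t}=\lambda_{i,t}$. Indeed, by (E2) and the rounding error, the planted word is within $\sqrt r+\frac12\sqrt r+\frac12\sqrt r$ of $G_{i,t}y/a_t$.
\end{itemize}

\paragraph{The terms of $\Phi$.}
The point $y_\star$ belongs to the convex set in item~4, so
\begin{equation}\label{eq:xi}
\ip\xi{y-y_\star}\ge\|\xi\|^2 .
\end{equation}
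Suppose $g^i\neq0$ is supported on block $t$. Then $\ip{g^i}{z^i-z^i_\star}\ge\frac12\|g^i\|^2-\frac12\|\hat z_t^i-z^i_{\star,t}\|^2$. The last squared norm is zero for a clean pair, by (a). Otherwise it is at most $2a_t^2/\nu\le2\chi_i/\nu$. Summing over $i$,
\begin{equation}\label{eq:g}
\ip g{z-z_\star}\ge\tfrac12\|g\|^2-\chi .
\end{equation}

Let $t_1$ be the first $t\le k+1$ such that $\hat b_t\ne b_t$, or such that $t\le k$ and $\|\bar y_t-v_t^\star\|>\theta$. Put $a=a_{t_1}$, or $a=0$ if there is no such $t$. We claim that
\begin{equation}\label{eq:h}
\ip h{y-y_\star}+16\|g\|^2+8\chi\ge\tfrac12\|h\|^2+\tfrac12\theta^2a^2 .
\end{equation}
If $t_1$ does not exist, then $h=0$ and the claim is trivial. Otherwise, note that the projection property gives $\ip h\xi\ge0$. So if $h$ comes from stage $t$, then
\[
\ip h{y-y_\star}\ge\|h\|^2+a_t\ip h{v_{t,\hat b_t}-v_t^\star}.
\]

\emph{Case 1: $\hat b_{t_1}=b_{t_1}$.} Then $h$ comes from stage $t_1$, and $\ip h{y-y_\star}\ge\|h\|^2\ge\theta^2a^2$. This gives \eqref{eq:h}.

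\emph{Case 2: $\hat b_{t_1}\ne b_{t_1}$.} Then $h$ is zero or comes from a stage $t\ge t_1$, so $\ip h{y-y_\star}\ge\frac12\|h\|^2-a^2$. Let $s=t_1-1\ge1$. Decoding fails at stage $s$, so at least $\nu/4$ readers have a wrong symbol there. Each of them has $\|z_s^i-z^i_{\star,s}\|^2\ge a_s^2/(2\nu)$. If $(i,s)$ is clean, then by (b) stage $s$ qualifies in item~6. Since $a_t$ decreases, this gives $\|g^i\|^2\ge a_s^2/(2\nu)$. If $(i,s)$ is not clean, then $\chi_i>a_s^2$. Summing over these readers gives $2\|g\|^2+\chi\ge a^2/4$, and \eqref{eq:h} follows.

Combining \eqref{eq:chi}--\eqref{eq:h}, the first summand of \eqref{eq:operator} has inner product with $\vx-\vx_\star$ at least
\[
\Psi:=\Gamma\|\xi\|^2+\|g\|^2+\tfrac12\|h\|^2+\tfrac12\theta^2a^2 .
\]

We next bound $\hat\vx-\vx_\star$, using the identity $\sum_{s=t}^ka_s^2+Ta_{k+1}^2=Ta_t^2$. The hub's block contributes at most $2Ta^2$ to the squared norm, and so do the readers' blocks with $t\ge t_1$. By (b), an earlier block of reader $i$ is wrong only if $a_t^2<\chi_i$. Such blocks contribute at most $2T\chi_i/\nu$ for each $i$. Hence
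\[
\gamma\|\hat\vx-\vx_\star\|^2\le\gamma T(4a^2+2\chi)\le\Psi .
\]
The identity $2\ip{\vx-\hat\vx}{\vx-\vx_\star}=\|\vx-\vx_\star\|^2+\|\vx-\hat\vx\|^2-\|\hat\vx-\vx_\star\|^2$ now yields
\[
\ip{\Phi(\vx)}{\vx-\vx_\star}\ge\tfrac12\Psi+\tfrac\gamma2\|\vx-\vx_\star\|^2+\tfrac\gamma2\|\vx-\hat\vx\|^2 .
\]
We also have $\|\Phi(\vx)\|^2\le4\big(43^2\Gamma^2\|\xi\|^2+\|h\|^2+34^2\|g\|^2+\gamma^2\|\vx-\hat\vx\|^2\big)$. So $\Phi$ satisfies (QSM) with $\mu_0=\gamma/2$ and (SCO) with $\ell_0=8\cdot43^2\,\Gamma$.

\paragraph{Smoothing.}
On a ball around $\vx_\star$ whose radius $\delta$ depends only on $n,d,k,T$, all pairs are clean, $\hat\vx=\vx_\star$, $h=g=0$, and $\xi$ is linear in $y$. Thus $\Phi$ is affine there. Let the smoothing density be supported in the ball of radius $\delta'=\frac\delta4\sqrt{\mu_0/\ell_0}$. Then $\widetilde\Phi(\vx)=\Phi(\vx)$ when $\|\vx-\vx_\star\|\le3\delta/4$. For any other $\vx$ and $\|\zeta\|\le\delta'$, (QSM) and (SCO) give
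\[
\ip{\Phi(\vx+\zeta)}{\vx+\zeta-\vx_\star}\ge\sqrt{\mu_0/\ell_0}\,\|\Phi(\vx+\zeta)\|\,\frac\delta2=2\delta'\|\Phi(\vx+\zeta)\| .
\]
So $\ip{\Phi(\vx+\zeta)}{\vx-\vx_\star}$ is at least half of the left side. Averaging over $\zeta$ and applying Jensen's inequality, $\widetilde\Phi$ satisfies (QSM) with $\mu_1=\mu_0/2$ and (SCO) with $\ell_1=2\ell_0$.

\paragraph{The game.}
Each objective \eqref{eq:objective} has Hessian $2\ell_1I$ in its own strategy. On the two copies, the joint gradient is
\[
F=\big(2\ell_1(\vx-\vx')+\widetilde\Phi(\vx'),\ 2\ell_1(\vx'-\vx)+\widetilde\Phi(\vx)\big).
\]
Let $S=\ip{\widetilde\Phi(\vx)}{\vx-\vx_\star}+\ip{\widetilde\Phi(\vx')}{\vx'-\vx_\star}$, so that $\|\widetilde\Phi(\vx)\|^2+\|\widetilde\Phi(\vx')\|^2\le\ell_1S$. By Young's inequality,
\begin{align*}
\ip F{(\vx-\vx_\star,\vx'-\vx_\star)}
&=2\ell_1\|\vx-\vx'\|^2+S+\ip{\widetilde\Phi(\vx')-\widetilde\Phi(\vx)}{\vx-\vx'}\\
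&\ge\ell_1\|\vx-\vx'\|^2+S/2 .
\end{align*}
Also $\|F\|^2\le16\ell_1^2\|\vx-\vx'\|^2+2\ell_1S$. Both assumptions therefore hold with $\mu=\mu_1/2$ and $\ell=16\ell_1$, and the remaining players do not affect this. Finally, $\ell/\mu=O(\Gamma T)=O(T(1+k/n))$. \qed

\subsection{Proof of Lemma~\ref{lem:lock}}

Fix $\lambda$ and a large set $A$. Let $S$ be the set of unit vectors $v\in H$ with $|\sP^{v,\lambda}(A)-\sP^0(A)|>\eta\sP^0(A)$. It suffices to show that $S$ has measure less than $M^r2^{-m/8}$. Suppose otherwise, and let $\sigma$ be the uniform distribution on $S$. Define the collision probability
\[
\mathrm{col}(G)=\sum_w\sigma\{v:\word(G,v)=w\}^2 .
\]

\paragraph{Collisions are rare.}
Let $W\subseteq H$ have dimension $j\le2N\le m/8$. A uniform unit vector in $H$ is within distance $1/2$ of $W$ with probability $\Pr(Z_1\ge3Z_2)$. Here $Z_1,Z_2$ are independent chi-square variables with $j$ and $\dim H-j\ge3m/8$ degrees of freedom. This probability is at most
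\[
\E e^{(Z_1-3Z_2)/4}\le2^{m/16}(5/2)^{-3m/16}\le2^{-m/8}.
\]
Under $\sigma$, the same event has probability at most $M^{-r}$.

Draw $v_1,\dots,v_{2N}$ independently from $\sigma$. Then $\E_G\,\mathrm{col}(G)^N$ is the probability that $v_{2j-1}$ and $v_{2j}$ have the same word for all $j\le N$. Condition on $v_1,\dots,v_{2j-1}$ and on the restriction of $G$ to their span $W$. If $v_{2j}$ is at distance at least $1/2$ from $W$, the entries of $Gv_{2j}$ are conditionally independent Gaussians with standard deviation at least $M/2$. The values of a unimodal density on a grid of spacing $M$ sum to at most $1/M$ plus its maximum. So each entry rounds to any given residue with probability at most $2/M$. It follows that
\begin{equation}\label{eq:col}
\E_G\,\mathrm{col}(G)^N\le\big(M^{-r}+(2/M)^r\big)^N\le(3/M)^{rN}.
\end{equation}

\paragraph{The set $A$ depends weakly on most table entries.}
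Let $J_w=\mathbf 1\{\phi(w)=\lambda\}-\alpha$, and put
\[
p_G=\E_\phi\mathbf 1_A(G,\phi),\qquad \psi_G(w)=\E_\phi[\mathbf 1_A(G,\phi)J_w].
\]
The $J_w$ are independent and centered, and each ranges over an interval of length one. Symmetrization and Khintchine's inequality give $\|\sum_wc_wJ_w\|_{L^{2N}}\le\sqrt{2N}\|c\|_2$ for every vector $c$. By H\"older's inequality and duality, $\|\psi_G\|_2\le\sqrt{2N}\,p_G^{1-1/(2N)}$.

By \eqref{eq:density}, $\sP^{v,\lambda}(A)-\sP^0(A)=\alpha^{-1}\E_G\,\psi_G(\word(G,v))$. Applying Cauchy--Schwarz in $w$ and then H\"older in $G$,
\begin{align*}
\int|\sP^{v,\lambda}(A)-\sP^0(A)|\,d\sigma(v)
&\le\alpha^{-1}\E_G\big[\|\psi_G\|_2\,\mathrm{col}(G)^{1/2}\big]\\
&\le\alpha^{-1}\sqrt{2N}\;\sP^0(A)^{1-1/(2N)}\big(\E_G\,\mathrm{col}(G)^N\big)^{1/(2N)}.
\end{align*}
Since $A$ is large, $\sP^0(A)^{-1/(2N)}\le2^r$. By \eqref{eq:col}, the right side is at most
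\[
\sqrt m\;2^{6r}\,2^{r}\,2^{-9r}\,\sP^0(A)\le\eta\,\sP^0(A).
\]
This contradicts the definition of $S$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Reduction to finding the last index.}
By Lemma~\ref{lem:valid}, a fixed rescaling of strategies and objectives puts our game in $\mathcal G(n,d,\kappa)$ with probability at least $0.99$. Before rescaling, the equilibrium has norm at most $2\sqrt T$. An accurate output therefore has error at most $2\varepsilon\sqrt T<a_{k+1}\sqrt{T/2}$, because $a_{k+1}\ge2^{-k/T}$. Its $o$-block then identifies $b_{k+1}$.

Give $V$ and $b_1$ to the server, which can then simulate every player that is not a reader. Merge each reader with its twin. Adding an address bit to each message at most doubles the downlink. Finally, fix the shared random string. If the theorem fails for a small enough $c$, we obtain a deterministic protocol with costs
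\[
C_\downarrow\le k\nu m/400,\qquad C_\uparrow\le mr/40
\]
that outputs $b_{k+1}$ with probability at least $1/2$. We show that this is impossible. The claim on total cost then follows from $D^2/k\ge nDk$. We use repeatedly that there are at most $4^L$ sequences of nonempty strings of total length at most $L$.

\paragraph{Phases.}
Divide the run into consecutive phases. A reader is \emph{heavy} in a phase if it receives more than $m/100$ bits during that phase, and \emph{light} otherwise. A phase ends after the exchange that makes $\nu/4$ readers heavy, or when the protocol halts. Let $\Pi_t$ be the transcript up to the end of phase $t$, with $\Pi_0$ empty. By the bound on $C_\downarrow$, $\Pi_k$ is the whole transcript.

\paragraph{Hybrid distributions.}
Let $\PP_t$ be the input distribution in which the locks of stages $1,\dots,t$ are planted and the later locks are blank. The true distribution is $\PP_k$. Let $\mathcal W_t$ consist of $V$, the indices $b_1,\dots,b_t$, and all locks of stages other than $t$. It has the same law under $\PP_{t-1}$ and $\PP_t$. Under both, it is independent of $b_{t+1}$ and the stage-$t$ shares. Given $\mathcal W_t$ and these shares, the locks $X_{1,t},\dots,X_{\nu,t}$ are independent.

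The \emph{view} of a reader is the list of its own exchanges. For a view $\pi$ of reader $i$, let $A_{i,t}(\pi)$ be the set of stage-$t$ locks that produce the replies in $\pi$, with the reader's other locks held fixed. For a transcript $\pi$, we write $A_{i,t}(\pi)$ for the set attached to the corresponding view. Given $\mathcal W_t$, a possible transcript $\pi$ occurs exactly when $X_{i,t}\in A_{i,t}(\pi)$ for all $i$.

Given $\mathcal W_t$, a transcript is determined by its sequence of replies. By \eqref{eq:density}, a transcript for which some $A_{i,t}$ is not large has probability at most $2^{-2Nr}/\alpha$. Hence, under either $\PP_{t-1}$ or $\PP_t$, and for each $s$,
\begin{equation}\label{eq:small}
\Pr\big(\text{some }A_{i,t}(\Pi_s)\text{ is not large}\big)\le4^{C_\uparrow}2^{-2Nr}/\alpha\le\eta .
\end{equation}

\paragraph{Reachable keys.}
Fix a view $\pi$ of reader $i$ and a unit vector $v\in V_{-t}^\perp$. Consider all views $\pi'$ that extend $\pi$ by at most $m/100$ downlink bits, including $\pi$ itself. Let $U(v)$ be the union of those sets $A_{i,t}(\pi')$ from which $v$ is visible. Call $v$ \emph{reachable} for reader $i$ at $\pi$ if
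\[
\sP^0(U(v))>\eta\alpha\,\sP^0(A_{i,t}(\pi)).
\]
For each continuation of the downlink, the sets $A_{i,t}(\pi')$ partition $A_{i,t}(\pi)$. Their total mass is thus at most $4^{m/100}\sP^0(A_{i,t}(\pi))$. Let $H$ be as in Lemma~\ref{lem:lock}. By that lemma and Markov's inequality, a uniform unit vector in $H$ is reachable with probability at most
\begin{equation}\label{eq:reach}
\frac{4^{m/100}\,B\,2^{20r-m/8}}{\eta\alpha}\le\frac{2^{-m/16}}B ,
\end{equation}
where we used $B\le2^r$ and $r\le m/1000$.

Let $Y_{i,t}$ be the set of $b$ such that $v_{t,b}$ is reachable for reader $i$ at $\Pi_{t-1}$. We claim that
\begin{equation}\label{eq:few}
\PP_{t-1}\big(|Y_{i,t}|\ge k\nu\big)\le\eta,\qquad \PP_0(Y_{i,1}\ne\emptyset)\le\eta .
\end{equation}
Condition on the keys of stages other than $t$ and on the whole input of reader $i$. Let $H_0$ be the orthogonal complement of those keys and of the rows of $G_{i,s}$ for $s\ne t$. The stage-$t$ keys lie in $H_0$.

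The joint law of the keys and the locks is invariant under simultaneous rotation of the keys and the matrix rows. Moreover, the blank lock $X_{i,t}$ is independent of everything else given $V_{-t}$. So the stage-$t$ keys are conditionally a uniform orthonormal family in $H_0$. Given any other keys of its stage, each is uniform in a subspace of dimension at least $m-kB-kr\ge m/2$.

Under this conditioning, the reader's view is determined by its downlink, which has at most $4^{C_\downarrow}$ values. For each value, the set of reachable vectors is fixed. By \eqref{eq:reach}, the probability that some value makes $k\nu$ keys reachable is at most
\[
4^{C_\downarrow}\binom B{k\nu}\Big(\frac{2^{-m/16}}B\Big)^{k\nu}\le2^{k\nu m(1/200-1/16)}\le\eta .
\]
For $t=1$ the view is empty, and \eqref{eq:reach} gives the second bound in \eqref{eq:few} directly.

\paragraph{Induction over phases.}
Define two events.
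\begin{itemize}
\item $\mathcal U_t$: for every reader $i$, the set $A_{i,t}(\Pi_{t-1})$ is large and $b_t\notin Y_{i,t}$.
\item $\mathcal H_t$: every set $A_{i,t}(\Pi_t)$ is large, and $v_t^\star$ is not visible from $A_{i,t}(\Pi_t)$ for any reader $i$ that is light in phase $t$.
\end{itemize}
They are determined by $(\mathcal W_t,\Pi_{t-1})$ and $(\mathcal W_t,\Pi_t)$, respectively. By \eqref{eq:few}, $\PP_0(\mathcal U_1)\ge1-\nu\eta$.

\smallskip\noindent\emph{Step 1: planting stage $t$ is not noticed before phase $t$.}
On $\mathcal U_t$, the key $v_t^\star$ is not visible from $A_{i,t}(\Pi_{t-1})$, since otherwise it would be reachable. Hence, for all $i$ and $\lambda$,
\begin{equation}\label{eq:flat}
\sP^{v_t^\star,\lambda}(A_{i,t}(\Pi_{t-1}))\ge(1-\eta)\,\sP^0(A_{i,t}(\Pi_{t-1})).
\end{equation}
Multiply over readers, average over the shares, and sum over transcripts. This gives
\[
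\PP_t(\mathcal U_t)\ge(1-\eta)^\nu\,\PP_{t-1}(\mathcal U_t)\ge\PP_{t-1}(\mathcal U_t)-\nu\eta .
\]

\smallskip\noindent\emph{Step 2: light readers do not open their locks.}
Under $\PP_t$, condition on the stage-$t$ shares and on values of $(\mathcal W_t,\Pi_{t-1})$ for which $\mathcal U_t$ holds. Then $X_{i,t}$ has law $\sP^{v_t^\star,\lambda_{i,t}}$ conditioned on $A_{i,t}(\Pi_{t-1})$. If reader $i$ is light and $v_t^\star$ is visible from $A_{i,t}(\Pi_t)$, then $X_{i,t}\in U(v_t^\star)$. Since $v_t^\star$ is not reachable, \eqref{eq:density} and \eqref{eq:flat} bound the probability of this by $\eta/(1-\eta)\le2\eta$. With \eqref{eq:small},
\[
\PP_t(\mathcal H_t)\ge\PP_t(\mathcal U_t)-2\nu\eta-\eta .
\]

\smallskip\noindent\emph{Step 3: the next index stays hidden.}
Fix a reader $j$. Under $\PP_t$, condition on $(\mathcal W_t,\Pi_t,X_{j,t})$, with values for which $\mathcal H_t$ holds. The posterior of the stage-$t$ polynomial is its prior times one factor per reader, and each factor depends only on that reader's share. For $i\ne j$, the factor is $\sP^{v_t^\star,\lambda_{i,t}}(A_{i,t}(\Pi_t))$. If $i$ is light, it lies within a multiple $1\pm\eta$ of a constant. The other factors involve at most $\nu/4+1\le\nu/2$ shares, which are jointly independent of $b_{t+1}$. Thus every value of $b_{t+1}$ has posterior probability at most
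\begin{equation}\label{eq:posterior}
\Big(\frac{1+\eta}{1-\eta}\Big)^\nu\frac1B\le\frac2B .
\end{equation}

\smallskip\noindent\emph{Step 4: the next key has not been prepared.}
For $t<k$, the set $Y_{j,t+1}$ is a function of $(\mathcal W_t,\Pi_t,X_{j,t})$. By \eqref{eq:few} and \eqref{eq:posterior},
\[
\PP_t\big(\mathcal H_t\text{ holds and }b_{t+1}\in Y_{j,t+1}\big)\le\eta+2k\nu/B .
\]
A union bound over $j$, together with \eqref{eq:small}, gives
\[
\PP_t(\mathcal U_{t+1})\ge\PP_t(\mathcal H_t)-\eta-\nu\eta-2k\nu^2/B .
\]

\paragraph{Conclusion.}
Chaining Steps 1, 2 and 4 over the stages,
\[
\PP_k(\mathcal H_k)\ge1-7k\nu\eta-2k^2\nu^2/B\ge0.97 .
\]
The server's output is a function of $(\mathcal W_k,\Pi_k)$. By \eqref{eq:posterior}, it equals $b_{k+1}$ with probability at most $0.03+2/B<1/2$. This is the desired contradiction. \qed

\end{document}
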